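# Emergence of universal high-dimensional attractors near low-rank networks with a saddle loop

Claude

*Autonomous unpublished manuscript*

## Abstract

A firing-rate network whose connectivity has rank $n$ possesses an attracting invariant manifold of dimension $n$. Real circuits are at best close to low rank, and it has been asked whether this manifold survives small changes of the weights. Here it is proved that it need not, and that essentially arbitrary dynamics of much higher dimension can take its place.

Suppose the latent dynamics has a homoclinic loop to a saddle with a single unstable rate $\gamma$, and that $\gamma$ and all the contraction rates exceed the leak rate, normalized to 1. Then any smooth diffeomorphism in dimension $\lceil\gamma\rceil-1$, on any trapping region, is reproduced to any $C^1$ accuracy as an attracting return map of networks arbitrarily close to the original one. The construction recruits finitely many initially disconnected neurons, whose number does not grow as the perturbation shrinks. For non-integer $\gamma$, the largest topological dimension that can appear near the loop is exactly $\lceil\gamma\rceil$.

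It is further shown that such a jump in dimension is impossible in rank one, is unbounded over networks of rank two, and occurs throughout open sets of networks of rank three. The nuclear norm of the connectivity does bound the dimension, and this bound is attained up to a constant factor arbitrarily close to rank two. The results hold for analytic sigmoids in both common formalisms. The perturbations are designed, not random.

**Keywords:** Neural manifolds, firing-rate models, low-rank connectivity, homoclinic bifurcations, universal dynamics

## 1. Introduction

Population recordings often occupy a region of low dimension, known as a neural manifold. A leading explanation is that the recurrent connectivity has low rank (Mastrogiuseppe & Ostojic, 2018; Beiran et al., 2021). Gort Vicente (2024) made this explanation exact for finite networks. In both common firing-rate formalisms, a weight matrix of rank $n$ produces an invariant, globally attracting manifold of dimension $n$, and rank $n$ suffices to approximate any $n$-dimensional system over finite times.

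That work also observes that exact low rank has probability zero. It suggests that real circuits could inherit the same properties by lying near a low-rank matrix, and it leaves open whether the manifolds are robust to small perturbations of the connectivity. The same question arises whenever a trained or inferred matrix is truncated to its leading singular values.

Existing results do not settle it. Small singular values control the error of a reduced vector field (Thibeault et al., 2024), but this constrains trajectories only for finite times. Bounds on the dimension of attractors have been obtained from exact low rank (Jeon & Kim, 2026), or from additional dissipation that opens a spectral gap (Rakotomalala & Zimmer, 2026). Classical persistence theory requires normal hyperbolicity (Hirsch et al., 1977), which fails when the latent dynamics contracts faster than the leak. Meanwhile, simulations indicate that the discarded modes can matter (Hawes & Nolan, 2026).

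The present study shows that proximity to a matrix of given rank, from rank two on, places no bound on the dimension of the dynamics. We consider networks with a saddle loop, one of the standard bifurcations at which oscillations begin. If its rates exceed the leak, arbitrarily weak synapses to and from a fixed pool of spare neurons can install any prescribed dynamics, up to a dimension that is determined exactly for non-integer unstable rates. We then examine in which ranks this happens, and identify a measure of the connectivity that does control dimension.

## 2. Results

We study the u-model and the v-model,

$$u'=-u+F(Wu),\qquad\qquad v'=-v+WF(v),$$

where $W\in\mathbb R^{N\times N}$ and $F(v)_i=\sigma(v_i-\theta_i)$. Constant inputs are absorbed into the thresholds $\theta_i$. The function $\sigma:\mathbb R\to(0,1)$ is nonconstant and real-analytic, with bounded derivative. The logistic function is an example.

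If $W=BA$ with $B\in\mathbb R^{N\times n}$ injective, we call

$$x'=f(x):=-x+AF(Bx)$$

a *latent system* of the network. For $n=\operatorname{rank}W$, it is the dynamics on the neural manifold $v=Bx$.

Fix a threshold $\theta_*$ such that no derivative of $\sigma$ vanishes at $-\theta_*$. This excludes only countably many values. We write $W\oplus0_q$ for the network obtained by adding $q$ disconnected neurons with this threshold. It has the same rank and latent system as $W$. Perturbations will affect only the weights, and are measured in the operator norm.

An *attractor* is a compact, invariant, asymptotically stable set. *Dimension* means topological dimension. Thus a set of dimension greater than $n$ lies in no $n$-dimensional manifold, however irregular.

### 2.1 Universality of weak perturbations

A network has a *saddle loop with rates* $(\gamma,\lambda)$ if its latent system has a homoclinic orbit to an equilibrium with one simple eigenvalue $\gamma>0$, the largest real part among the other eigenvalues being $-\lambda<0$.

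A *target* of dimension $k$ is a $C^\infty$ diffeomorphism $\Phi$ of $\mathbb R^k$, together with a nonempty compact set $D$ such that $\Phi(D)\subset\operatorname{int}D$. A network *realizes the target with accuracy* $\zeta$ if there is a $C^1$ diffeomorphism $\Phi'$ such that:

- $\Phi'(D)\subset\operatorname{int}D$ and $\|\Phi'-\Phi\|_{C^1(D)}<\zeta$;
- both models have an attractor orbit equivalent to the suspension of $\Phi'$ on $\bigcap_{j\ge0}\Phi'^j(D)$.

**Theorem 1.1:** *Let $W$ have a saddle loop with $\gamma>1$ and $\lambda>1$, and put $k=\lceil\gamma\rceil-1$. For every target of dimension $k$ and every $\zeta>0$ there is $q\in\mathbb N$ with the following property. For every $\varepsilon>0$, some matrix $W'$ with*

$$\|W'-W\oplus0_q\|<\varepsilon$$

*realizes the target with accuracy $\zeta$. In the v-model, the attractor lies within distance $\varepsilon$ of the loop.*

The rank of $W$ does not restrict $k$. Since $q$ is chosen before $\varepsilon$, the theorem concerns arbitrarily small perturbations of one fixed finite network. Targets of lower dimension are included by adding contracting coordinates.

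The mechanism is a competition between two rates. An orbit near the loop alternates between short bursts and pauses of some long duration $T$. A weakly connected neuron retains a trace of size $e^{-jT}$ of the burst that occurred $j$ cycles earlier, while one pause near the saddle amplifies deviations by $e^{\gamma T}$. Hence the last $k<\gamma$ pauses can determine the next one, however weak the synapses are. The proof shows that this dependence can be programmed at will.

**Proposition 1.1:** *In theorem 1.1, suppose that $\bigcap_j\Phi^j(D)$ is uniformly hyperbolic. Then, for some $q$, the matrix $W\oplus0_q$ lies in the closure of an open set of matrices for which both models have an attractor orbit equivalent to the suspension of $\Phi$ itself on that set.*

Almost all matrices in this open set have full rank. For $k\ge2$, products of Plykin attractors give transitive hyperbolic attractors with $\lfloor k/2\rfloor$ positive Lyapunov exponents.

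When $\lambda>\gamma$, the new dynamics can be made visible in the timing of the bursts, with an amplitude that does not shrink with the perturbation.

**Theorem 1.2:** *Let $W$ have a saddle loop with $\lambda>\gamma>1$, and put $k=\lceil\gamma\rceil-1$. Let $L,\zeta>0$ and let $\varphi:[-L,L]^k\to(-L,L)$ be smooth. There is $q$ such that, arbitrarily close to $W\oplus0_q$, there are networks with the following property, for some $T_*$ and some cross-section to the loop. For every $(r_{1-k},\dots,r_0)\in[-L,L]^k$, all orbits from a nonempty open set of latent states cross the section forever, at intervals $T_*+r_1,T_*+r_2,\dots$ satisfying*

$$|r_{j+1}-\varphi(r_j,\dots,r_{j-k+1})|<\zeta\qquad\text{for all }j\ge0.$$

For the proofs, see methods, 5.1 to 5.3.

### 2.2 The exact dimension near the loop

**Theorem 2.1:** *Let $W$ have a saddle loop with $\lambda>1$ and non-integer $\gamma>1$.*

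*(a) For every $q$ there is $\varepsilon>0$ such that, if $\|W'-W\oplus0_q\|<\varepsilon$, every compact invariant set of the v-model within distance $\varepsilon$ of the loop has dimension at most $\lceil\gamma\rceil$.*

*(b) For some $q$ and every $\varepsilon>0$, some such $W'$ has an attractor of dimension $\lceil\gamma\rceil$ within distance $\varepsilon$ of the loop.*

Thus, for non-integer $\gamma$, the value of $k$ in theorem 1.1 is optimal. The condition on $\lambda$ cannot be dropped either. A planar loop with $\lambda<1$ lies in a two-dimensional center manifold that persists under perturbation (Homburg & Sandstede, 2010).

### 2.3 Implications for the low-rank hypothesis

The rank remains a valid bound when the latent dynamics is simple.

**Proposition 3.1:** *Let $W$ have rank $n$, and suppose that the chain recurrent set of its $n$-dimensional latent system consists of finitely many equilibria and periodic orbits. This always holds if $n=1$. Then, for every $q$, all compact invariant sets of all networks sufficiently close to $W\oplus0_q$ have dimension at most $n$.*

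In general, the rank must give way to the nuclear norm $\|W\|_*$, the sum of the singular values.

**Theorem 3.1:** *(a) Every compact invariant set of either model has dimension at most $\|\sigma'\|_\infty\|W\|_*$.*

*(b) There is $c>0$, depending only on $\sigma$, such that for every sufficiently large $K$ some network of rank two with $\|W\|_*\le K$ has a saddle loop with $\lambda>\gamma\ge cK$. For some $q$, the rank-two matrix $W\oplus0_q$ is then a limit of matrices whose networks have attractors of dimension at least $cK$.*

Part (a) is a direct application of a classical volume estimate. Part (b) shows that it is sharp in order of magnitude even next to networks whose own dynamics is planar.

A saddle loop is a condition of codimension one. In rank three, the unperturbed network needs no tuning.

**Theorem 3.2:** *For every sufficiently large $k$ there are $N$, thresholds, and a nonempty open subset $\mathcal O$ of the $N\times N$ matrices of rank three with the following property. For every target of dimension $k$ and every $\zeta>0$ there is $q$ such that, for every $W\in\mathcal O$, the target is realized with accuracy $\zeta$ by networks arbitrarily close to $W\oplus0_q$.*

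For the proofs of the results in 2.2 and 2.3, see methods, 5.4 and 5.5.

## 3. Discussion

The robustness question of Gort Vicente (2024) has a negative answer in general. There are finite networks of rank two with arbitrarily small perturbations whose attractors fit in no manifold of dimension two, or of any other dimension chosen in advance. A gap in the singular values, however large, is therefore not enough to justify a low-dimensional description of long-term activity.

The closest precedents come from bifurcation theory. Turaev (1996) related the dimension of a homoclinic bifurcation problem to its invariant splittings and its Lyapunov dimension. Turaev and Zelik (2003) used homoclinic bifurcations to obtain sharp-order estimates for the attractor dimension of abstract damped wave equations. The idea of coupling a loop to many equally damped modes comes from there. Universal dynamics is known near homoclinic tangencies of periodic orbits (Turaev, 2015; Mints & Turaev, 2026). Turaev (2015) also formulates, as a guiding principle, that it should appear whenever no hyperbolic structure or volume constraint prevents it.

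Theorems 1.1 and 2.1 confirm that principle for one loop to an equilibrium. What they add to this earlier work is the combination of arbitrary attracting dynamics, the exact maximal dimension, and perturbations confined to the weights of a single finite network.

Several other ideas are borrowed. Recurrences for the intervals between pulses appear in Elphick et al. (1990). Feedback from a fading memory is a known source of computational power (Maass et al., 2007), and here its strength tends to zero. Lemma 5.1.3 uses the differentiation argument of Leshno et al. (1993). Lemma 5.3.2 adapts a construction of Ruelle and Takens (1971).

The results have limitations. The perturbations are finely tuned, the pauses become long as the perturbation shrinks, and the number $q$ is large. Nothing is claimed about random perturbations, noise or learning.

The disconnected neurons, on the other hand, need not be added by hand in a large population. Replace each neuron by $M$ copies and divide the weights by $M$, which preserves the latent system and the nonzero singular values. Suppose one neuron has a threshold admissible as $\theta_*$. Disconnecting $q$ of its copies, and rescaling the outputs of the other copies by $M/(M-q)$, again preserves the latent system and changes the matrix by only $O(\sqrt{q/M})$.

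## 5. Methods

Sections 5.1 and 5.2 show that finitely many weak neurons control any finite Taylor expansion of the passage along the loop. Section 5.3 uses this control to program the return map. The last two sections prove the dimension bounds and construct the examples.

### 5.1. Preliminaries on weak wiring

**Lemma 5.1.1:** *The map $v=Wu$ is a conjugacy between the sets of bounded complete orbits of the two models. Every attractor $\mathcal K$ of a latent system gives conjugate attractors in both models, namely $B\mathcal K$ in the v-model.*

**Proof:** The map $v=Wu$ takes solutions to solutions. A bounded complete solution $v$ is the image of exactly one bounded complete solution, namely $u(t)=\int_{-\infty}^te^{t'-t}F(v(t'))\,dt'$. Both sets of orbits are compact, so this continuous bijection is a homeomorphism.

Write $v=Bx+v^\perp$ with $v^\perp$ orthogonal to the range of $B$. Then $(v^\perp)'=-v^\perp$ and $x'=-x+AF(Bx+v^\perp)$. Take a smooth strict Lyapunov function $\mathcal L$ for $\mathcal K$ (Wilson, 1969). For small $c$ and sufficiently small $c'$, the set $\mathcal N=\{\mathcal L(x)\le c,\ |v^\perp|\le c'\}$ is a compact, positively invariant neighbourhood of $B\mathcal K$, and $B\mathcal K$ is its largest invariant subset. Hence $B\mathcal K$ is an attractor. The set $\{u:Wu\in\mathcal N,\ \|u\|_\infty\le2\}$ plays the same role in the u-model. ■

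**Definition 5.1.1:** An *$\varepsilon$-weak field* is a vector field $X\mapsto a\,\sigma(b\cdot X-\theta_*)$ with $|b|<\varepsilon$.

**Lemma 5.1.2:** *Let $f$ be a latent field of $W$ on $\mathbb R^n$, let $m\ge0$, and write $X=(x,z)\in\mathbb R^{n+m}$. Then*

$$(f(x),-z)+\sum_{i=1}^qa_i\,\sigma(b_i\cdot X-\theta_*)$$

*is a latent field of a network which can be taken arbitrarily close to $W\oplus0_{q+m}$ when all $a_i,b_i$ are small enough.*

**Proof:** Append $m$ zero columns to $B$. Then append the $q$ rows $b_i^\top$ and the $m$ rows of $(0,\,cI_m)$, with $c>0$ small. The resulting matrix $B'$ is injective. Append $m$ zero rows to $A$, and then the $q$ columns $a_i$ and $m$ zero columns, obtaining $A'$. The matrix $B'A'$ has the stated latent field, and tends to $W\oplus0_{q+m}$ as $a_i,b_i,c\to0$. ■

**Lemma 5.1.3:** *For every $\varepsilon>0$ and $r\ge0$, the $\varepsilon$-weak fields span a dense subspace of the $C^r$ vector fields on a closed ball. Consequently, given $q$ linearly independent continuous functionals on that space, there are $q$ such fields on whose span the functionals define an isomorphism onto $\mathbb R^q$.*

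**Proof:** Differentiating in $b$ at $b=0$ shows that the closed span contains $a\,\sigma^{(|\alpha|)}(-\theta_*)X^\alpha$ for every multi-index $\alpha$. It therefore contains all polynomial fields, which are dense. No nontrivial combination of the functionals can then vanish on all weak fields. Their images thus span $\mathbb R^q$, and we select a basis among them. ■

The number of fields in this lemma does not depend on $\varepsilon$. This is what keeps the size of the network fixed.

### 5.2. Control of the passage along the loop

A hyperbolic matrix with eigenvalues $\mu_i$ is *nonresonant* if $\mu_i\ne\sum_jm_j\mu_j$ whenever the $m_j$ are nonnegative integers with sum at least 2.

**Theorem 5.2.1** (Sternberg, 1958; Takens, 1971; Il'yashenko & Yakovenko, 1991): *A $C^\infty$ vector field is $C^\infty$ linearizable near an equilibrium with nonresonant linear part. Let $V_p$ be a $C^\infty$ finite-parameter family with $V_p(0)=0$ and $DV_0(0)$ nonresonant. For every finite $r$ there are local diffeomorphisms $H_p$, jointly $C^r$ in $(p,X)$ near $(0,0)$, which conjugate $V_p$ to its linear part and satisfy $H_p(0)=0$, $DH_p(0)=I$.*

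Let $\Gamma(t)$ be a loop of $f$ with $\gamma,\lambda>1$, and let $x_*$ be its saddle. Fix $\lambda_0\in(1,\lambda)$ and a number $\nu$ larger than the moduli of all eigenvalues of $Df(x_*)$.

**Lemma 5.2.1:** *Arbitrarily close to $W\oplus0_{n^2+n+1}$ there is a network with an $n$-dimensional latent system and a nearby saddle loop, with the same value of $\lceil\gamma\rceil$, whose eigenvalues together with $1$ are linearly independent over $\mathbb Q$.*

**Proof:** Under a perturbation $P$ of $f$, the loop persists when a smooth scalar splitting function vanishes. The derivative of that function is the Melnikov integral $\int\vartheta(t)\cdot P(\Gamma(t))\,dt$, where $\vartheta$ is a nonzero, exponentially decaying solution of the adjoint variational equation (Homburg & Sandstede, 2010). This functional is nonzero on fields supported away from $x_*$. It is therefore independent of the components of $P(x_*)$ and $DP(x_*)$.

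By lemma 5.1.3 and the inverse function theorem, a small combination of $n^2+n+1$ weak fields can keep both the splitting and $P(x_*)$ equal to zero, while giving $DP(x_*)$ any small value. Choose a value that makes the eigenvalues independent, lowering $\gamma$ slightly if it is an integer. Then apply lemma 5.1.2 with $m=0$. ■

These eigenvalues, together with any number of copies of $-1$, are nonresonant. Indeed, a resonance would give an integer relation among the distinct values whose coefficients have nonzero sum.

**Lemma 5.2.2:** *Assume this independence. Let $E$ be a nilpotent $m\times m$ matrix, let $R\ge1$, and put $V=(f(x),-z)$. There is $q$, depending only on $n,m,R,\nu$, such that for every $\varepsilon>0$ some space $\mathcal P$ spanned by $q$ $\varepsilon$-weak fields has the following property.*

*For every small $\beta$ and every polynomial map $\Delta$ of degree at most $R$ with small coefficients, there is $P\in\mathcal P$ such that, in a $C^{R+1}$ chart $(\xi,y,z)$ near the saddle, $V+P$ is the linear system*

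$$\xi'=\gamma\xi,\qquad y'=\Lambda y,\qquad z'=(-I+\beta E)z.\tag{5.1}$$

*Writing $w=(y,z)$, the time-$t_0$ map from the section $\Sigma=\{\xi=1\}$, along the loop and back into the chart, is*

$$G(w)=\big(g(y),\,h(y),\,e^{-t_0}z\big)+\Delta(w)+O(|w|^{R+1}).\tag{5.2}$$

*The remainder has derivative $O(|w|^R)$, and both bounds are uniform in $(\beta,\Delta)$. The data $t_0,\Lambda,g,h$ do not depend on $(\beta,\Delta)$, the maps $g,h$ are $C^\infty$, $g(0)=0$, and $\|e^{t\Lambda}\|\le e^{-\lambda_0t}$ for $t\ge0$. As $(\beta,\Delta)\to0$, we have $P\to0$, and the charts converge on a fixed box $\{|\xi|\le2,\ |y|,|z|\le c\}$ containing $\Gamma(0)=(1,0,0)$ and $\Gamma(t_0)$ in its interior.*

**Proof:** Linearize $f$ by a $C^\infty$ chart $(\xi,y)$ in which the loop leaves along the positive $\xi$-axis and $\Lambda$ satisfies the stated bound. Let $\psi_t$ be the flow of $V$, let $O=(x_*,0)$, and write $\psi_t^*P=(D\psi_t)^{-1}P\circ\psi_t$. Choose an integer $r$ with $r-R>(R+1)\nu$.

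*Step 1: higher Melnikov integrals.* Suppose that $P$ is $C^r$ and that its $r$-jet at $O$ vanishes. Since $|\Gamma(t)-O|\le Ce^{-|t|}$, its derivatives of order at most $R$ at $\Gamma(t)$ are $O(e^{-(r-R)|t|})$. The flow is linear near $O$, so the $R$-jet of $\psi_t^*P$ at $\Gamma(0)$ is

$$O\big(e^{((R+1)\nu-(r-R))|t|}\,\|P\|_{C^r}\big).\tag{5.3}$$

We may therefore define

$$\mathcal M(P)=\int_{-\infty}^{\infty}j^R_{w=0}\big(\psi_t^*P|_\Sigma\big)\,dt.$$

This map is onto the space of $R$-jets of maps $\Sigma\to\mathbb R^{n+m}$. To see this, take a flow box with coordinates $(t,w)$ that the loop traverses only once. In these coordinates, take $P=\chi(t)Q(w)$ near $w=0$, where $\chi$ is a bump function of integral one and $Q$ has the desired jet. Sliding $\Sigma$ towards $O$ by the linear flow changes $\mathcal M$ only by an isomorphism.

*Step 2: the family.* Let $T_rP$ be the Taylor polynomial of $P$ at $O$. The continuous linear map $P\mapsto(T_rP,\mathcal M(P-T_rP))$ is onto a space whose dimension $q$ depends only on $n,m,R,r$. By lemma 5.1.3, it is an isomorphism on a space $\mathcal P$ spanned by $q$ weak fields.

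Choose $P_1,\dots,P_l\in\mathcal P$ with vanishing $r$-jets, such that the $\mathcal M(P_i)$ form a basis. Choose $P_*\in\mathcal P$ with $r$-jet $(0,Ez)$, and put $P_0=P_*-(0,Ez)$. Consider

$$V_{\beta,p}=V+\beta\,(0,Ez)+\sum_{i=0}^lp_iP_i.$$

This field belongs to $V+\mathcal P$ when $p_0=\beta$.

Theorem 5.2.1 gives $C^{r+1}$ maps $H_{\beta,p}$ conjugating it to (5.1). Since $V_{\beta,0}$ is already linear near $O$, we may replace $H_{\beta,p}$ by $H_{\beta,0}^{-1}H_{\beta,p}$, so that $H_{\beta,0}=\mathrm{id}$. The $r$-jet of $H_{\beta,p}$ at $O$ is the identity. Otherwise its lowest nonlinear term would commute with the linear field, contradicting nonresonance.

Slide $\Sigma$ into the common domain of these maps, rescale $\xi$, and choose the box and $t_0$. With $\psi^{\beta,p}_t$ denoting the perturbed flow, set

$$G_{\beta,p}(w)=H_{\beta,p}\circ\psi^{\beta,p}_{t_0}\circ H_{\beta,p}^{-1}(1,w).$$

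Then $G_{0,0}$ has the form $(g(y),h(y),e^{-t_0}z)$, with $g(0)=0$.

*Step 3: the derivative in $p$.* Let $Y=\partial_{p_i}H_{0,p}|_{p=0}$. This is a $C^r$ field whose $r$-jet at $O$ vanishes. Differentiating the definition of $G$ at $(\beta,p)=0$ gives, on $\Sigma$,

$$(D\psi_{t_0})^{-1}\partial_{p_i}G=\psi_{t_0}^*Y+\int_0^{t_0}\psi_t^*P_i\,dt-Y.$$

Differentiating the conjugacy gives $\frac d{dt}\psi_t^*Y=-\psi_t^*P_i$ while the orbit is in the box. As an identity of germs at $\Gamma(0)$, this holds for $t\le0$ and for $t\ge t_0$. For every $t_1>t_0$, the right-hand side above therefore equals

$$\psi_{t_1}^*Y+\int_{-t_1}^{t_1}\psi_t^*P_i\,dt-\psi_{-t_1}^*Y.$$

Take $R$-jets and let $t_1\to\infty$. The boundary terms vanish by (5.3), leaving $\mathcal M(P_i)$. Multiplication by $D\psi_{t_0}$ is an isomorphism on jets, so the derivative of $j^RG$ in $(p_1,\dots,p_l)$ is invertible. Set $p_0=\beta$ and apply the implicit function theorem to obtain $j^RG=j^RG_{0,0}+\Delta$. Taylor's theorem gives (5.2). ■

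### 5.3. Proof of theorem 1.1, proposition 1.1 and theorem 1.2

For a function $\varphi$ of $s=(s_1,\dots,s_k)$, write $C_\varphi(s)=(\varphi(s),s_1,\dots,s_{k-1})$.

**Lemma 5.3.1:** *Let $W$ and $k$ be as in theorem 1.1, let $\varphi:[-L,L]^k\to(-L,L)$ be smooth, and let $\zeta'>0$. There is $q$ such that, arbitrarily close to $W\oplus0_q$, some network has a latent return map $\Pi$ on a section $\Sigma$ with the following description.*

*For a set $\mathcal D=[-L,L]^k\times\{|\omega|\le1\}$, there are $C^2$ maps $\pi:\mathcal D\to\Sigma$ and $\Xi:\mathcal D\to\mathcal D$, and a $C^2$ map $\iota$ from a neighbourhood of $\pi(\mathcal D)$ to $\mathcal D$, such that:*

1. *$\Pi\pi=\pi\Xi$, $\ \iota\pi=\Xi^k$ and $\pi\iota=\Pi^k$.*
2. *$\Xi(s,\omega)=(s_0,s_1,\dots,s_{k-1},\bar\omega)$ is within $\zeta'$ of $(C_\varphi(s),0)$ in $C^1$.*
3. *The return time of $\pi(s,\omega)$ is $T_*+\eta s_0$, for constants $T_*$ and $\eta>0$. If $\lambda>\gamma$, one can take $\eta=1$.*

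*The orbits through $\pi(\mathcal D)$ can be kept arbitrarily close to the loop. The same $q$ serves for all networks of the same rank with a saddle loop whose eigenvalues are sufficiently close to the given ones and give the same $k$.*

**Proof:** Let $T$ be large and put $\delta=e^{-T}$.

*Step 1: constants.* In the general case, replace $\varphi$ by a $C^1$-close polynomial, of degree $d_0$. Choose $\kappa>0$ and an integer $d\ge d_0$ with

$$(d_0+2)\kappa<\min(\lambda_0-1,\ \gamma-k),\qquad \kappa(d-1)\ge k+1,\tag{5.4}$$

and put $\eta=\delta^\kappa$.

If $\lambda>\gamma$, we may instead take $\lambda_0>\gamma$ and $\eta=1$. In that case choose a polynomial $Q$, of some degree $d$, such that $-\gamma^{-1}\log(e^{-\sum s_i}Q(s))$ is $C^1$-close to $\varphi$.

These choices remain valid under small changes of the eigenvalues. By lemma 5.2.1, we may assume the independence required in lemma 5.2.2.

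*Step 2: a memory of past pauses.* Let $\mathbb R^m$ have an orthonormal basis $e_\alpha$ indexed by the words $\alpha=(\alpha_1,\dots,\alpha_j)$ with $1\le j\le k$ and letters in $\{0,\dots,d\}$. Define two linear maps:

- $E$ raises the first letter by one, and gives zero if that letter is $d$;
- $S$ prefixes the letter $0$, and gives zero on words of length $k$.

Apply lemma 5.2.2 with $R=k+2$ and

$$\Delta(y,z)=\big(\mu+\ell\cdot z,\ \ 0,\ \ \beta(e_{(0)}+Sz)\big).$$

The number of added neurons is now fixed. Fix a small $\beta>0$. The parameters $\mu\in\mathbb R$ and $\ell\in\mathbb R^m$ will tend to zero as $T\to\infty$. By lemma 5.1.2, the network is then as close to $W\oplus0_q$ as desired.

Write $G=(G^\xi,G^w)$, and let $U_\tau(w)$ be the $w$-component of the solution of (5.1) at time $\tau$ starting from $G(w)$. If $G^\xi(w)$ is small and positive, this solution stays in the box until it reaches $\Sigma$. The first return map near $w=0$ is thus

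$$\Pi(w)=U_\tau(w),\qquad \tau=-\gamma^{-1}\log G^\xi(w),\tag{5.5}$$

with return time $t_0+\tau$. We call $\tau$ the pause. This orbit segment is close to the loop when $w$, $\beta$ and $\Delta$ are small.

Without the remainder in (5.2), $U_\tau$ would be the product of the maps

$$Y_\tau(y)=e^{\tau\Lambda}h(y),\qquad Z_\tau(z)=e^{-\tau}e^{\tau\beta E}(\beta e_{(0)}+S_\beta z),$$

where $S_\beta=e^{-t_0}I+\beta S$. Expanding a composition gives

$$\ell\cdot Z_{\tau_1}\circ\dots\circ Z_{\tau_k}(0)=\sum_{j=1}^ke^{-(\tau_1+\dots+\tau_j)}Q_j(\tau_1,\dots,\tau_j),\tag{5.6}$$

$$Q_j=\beta\,\ell\cdot e^{\tau_1\beta E}S_\beta\,e^{\tau_2\beta E}S_\beta\cdots e^{\tau_j\beta E}e_{(0)}.$$

Each $Q_j$ is a polynomial of degree at most $d$ in each variable. It involves only the coordinates $\ell_\alpha$ of words of length at most $j$. For a word of length exactly $j$, the coefficient of $\ell_\alpha$ is $\beta^j\prod_i(\beta\tau_i)^{\alpha_i}/\alpha_i!$.

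Hence $\ell\mapsto(Q_1,\dots,Q_k)$ is block triangular with invertible diagonal blocks. We may prescribe all the $Q_j$ freely, and $|\ell|$ is bounded by their largest coefficient times a constant independent of $T$.

*Step 3: coordinates.* Put $\varrho=T^{d+1}\delta$ and $\tau_i=T+\eta s_i$. For $|w|\le\varrho$ and $|\tau-T|\le L$, the map $U_\tau(w)$ and its derivatives up to second order are $O(T^d\delta)=O(\varrho/T)$. Define

$$\pi(s,\omega)=U_{\tau_1}\circ\dots\circ U_{\tau_k}(\varrho\omega),\qquad \bar\omega=\varrho^{-1}U_{\tau_k}(\varrho\omega),$$

and define $s_0$ by

$$e^{-\gamma(T+\eta s_0)}=G^\xi(\pi(s,\omega)).\tag{5.7}$$

Then $\bar\omega=O(1/T)$ in $C^1$. The next two steps show that $s_0$ is well defined and $C^1$-close to $\varphi(s)$.

Granting this, $\Xi$ maps $\mathcal D$ into itself and $\Xi^k$ maps it into its interior. Equation (5.5) gives $\Pi\pi=\pi\Xi$, and also item 3 with $T_*=t_0+T$. Let $\iota(w)$ consist of the next $k$ normalized pauses $(\tau-T)/\eta$ of $w$, latest first, followed by $w/\varrho$. The other two identities in item 1 are then immediate.

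*Step 4: expansion.* The symbol $\tilde O$ will hide constants independent of $T$ and powers of $T$. For functions on $\mathcal D$, it refers to the $C^1$ norm in $(s,\omega)$.

Put $\Theta_j=g\circ Y_{\tau_1}\circ\dots\circ Y_{\tau_j}$, with $\Theta_0=g$. The derivative $D_y\Theta_j$ is a product containing $j$ factors $e^{\tau_i\Lambda}$. Further differentiation in $y$ or $\tau$ preserves these factors. Thus $D_y\Theta_j$ and each of its derivatives are $O(\delta^{\lambda_0j})$. It follows that

$$g_j(\tau_1,\dots,\tau_j):=\Theta_j(0)-\Theta_{j-1}(0)=\int_0^1D_y\Theta_{j-1}\big(tY_{\tau_j}(0)\big)\,Y_{\tau_j}(0)\,dt$$

and each of its derivatives are $O(\delta^{\lambda_0j})$. Also $\Theta_k(0)=\sum_jg_j$, because $g(0)=0$.

In computing $G^\xi\circ\pi$, the map $G$ is evaluated only at points of norm at most $\varrho$. Dropping the remainder in (5.2) therefore costs $\tilde O(\delta^{k+2})$. Replacing the initial point $\varrho\omega$ by $0$ then costs $\tilde O(\delta^{\lambda_0k+1})$ in the $y$-part and $\tilde O(|\ell|\delta^{k+1})$ in the $z$-part. Using (5.6),

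$$G^\xi\circ\pi=\mu+\sum_{j=1}^k\Big(g_j+e^{-(\tau_1+\dots+\tau_j)}Q_j\Big)+\tilde O\big(\delta^{k+2}+\delta^{\lambda_0k+1}+|\ell|\delta^{k+1}\big).\tag{5.8}$$

*Step 5: choice of $\mu$ and $\ell$.* In the case $\eta=1$, take $\mu=0$, $Q_j=0$ for $j<k$, and $Q_k=\delta^{\gamma-k}Q(s)$. Then $|\ell|=\tilde O(\delta^{\gamma-k})\to0$. Since $\lambda_0>\gamma$ and $k+1\ge\gamma$, equation (5.8) gives

$$G^\xi\circ\pi=\delta^\gamma\big(e^{-\sum s_i}Q(s)+o(1)\big)$$

in $C^1$. By (5.7) and the choice of $Q$, the function $s_0$ is $C^1$-close to $\varphi$.

In the general case, take $\mu=\delta^\gamma$. Let $Q_j$ be the Taylor polynomial of degree $d$ of $-e^{\tau_1+\dots+\tau_j}g_j$ at $(T,\dots,T)$. Its coefficients are $\tilde O(\delta^{\lambda_0-1})$. This choice reduces the $j$-th summand in (5.8) to $O(\eta^{d+1})$ in $C^1$, which is $O(\delta^\gamma\eta^2)$ by (5.4).

Now add to $Q_k$ the polynomial $-\gamma\eta\,\delta^{\gamma-k}\varphi(s)$, whose coefficients in $\tau$ are $\tilde O(\delta^{\gamma-k}\eta^{-d_0})$. By (5.4), $|\ell|=\tilde O(\eta^2)\to0$. Since $k+1\ge\gamma$, all three errors in (5.8) are $\tilde O(\delta^\gamma\eta^2)$. Therefore

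$$G^\xi\circ\pi=\delta^\gamma\big(1-\gamma\eta\,\varphi(s)+\tilde O(\eta^2)\big),$$

and (5.7) gives $s_0=\varphi(s)+\tilde O(\eta)$. Taking $T$ large finishes the proof. ■

The next lemma shows that scalar recurrences of order $k$ contain all targets of dimension $k$.

**Lemma 5.3.2:** *Let $\Phi$ be a smooth diffeomorphism of $\mathbb R^k$ and $D_0$ a closed ball. There are $L$, a smooth $\varphi:[-L,L]^k\to(-L,L)$, a multiple $J$ of $k$ and a vector $O_0$ such that*

$$C_\varphi^J(O_0+s)=O_0+\Phi(s)\qquad(s\in D_0).$$

*Moreover, the values of $\varphi$ on the sets $C_\varphi^j(O_0+D_0)$, $0\le j<J$, lie in disjoint closed intervals.*

**Proof:** By isotopy extension, we may change $\Phi$ outside $D_0$ so that it is compactly isotopic to the identity, possibly after a reflection of one coordinate. Apart from that reflection, it is then a finite composition of diffeomorphisms $\Psi$ that are $C^1$-close to the identity.

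For such a $\Psi$, the maps $\Psi_{(i)}=(\Psi_1,\dots,\Psi_i,s_{i+1},\dots,s_k)$ are diffeomorphisms, and $\Psi_{(i)}\Psi_{(i-1)}^{-1}$ changes only the $i$-th coordinate. A map that changes one coordinate is a composition of $k$ maps of the form $C_\varphi$, all but one of them cyclic shifts. Hence $\Phi=C_{\varphi_J}\circ\dots\circ C_{\varphi_1}$, with $J$ a multiple of $k$.

Put $D_j=C_{\varphi_j}(D_{j-1})$. Choose widely separated numbers $o_1,\dots,o_J$, extend them $J$-periodically, and let $O_j=(o_j,\dots,o_{j-k+1})$. The sets $O_{j-1}+D_{j-1}$, $1\le j\le J$, are disjoint. Near the $j$-th of them, define

$$\varphi(s)=o_j+\varphi_j(s-O_{j-1}).$$

Then $C_\varphi(O_{j-1}+s)=O_j+C_{\varphi_j}(s)$ for $s\in D_{j-1}$. Extend $\varphi$ to a bounded smooth function and take $L$ large. ■

We also use the graph transform in the following form.

**Theorem 5.3.1** (Hirsch et al., 1977; Nipp & Stoffer, 2013): *Let $\Phi$ be a smooth diffeomorphism of $\mathbb R^k$ that is linear outside a compact set. A $C^2$ map of $\mathbb R^k\times\{|\omega|\le1\}$ sufficiently close to $(s,\omega)\mapsto(\Phi(s),0)$ in the uniform $C^1$ norm has an invariant $C^1$ graph $\omega=\chi(s)$, and it at least halves $|\omega-\chi(s)|$. The induced map $\Phi'$ is a diffeomorphism, and $\Phi'-\Phi$ tends to zero in $C^1$ with the perturbation. The bounds do not depend on the dimension of $\omega$.*

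**Proof of theorem 1.1:** Take a ball $D_0$ containing $D$ in its interior. Apply lemma 5.3.2, keeping the modified $\Phi$ from its proof, and then lemma 5.3.1 with small $\zeta'$. After translation by $O_0$, the map $\Xi^J$ is $C^1$-close to $(\Phi,0)$ over $D_0$. Cut off the difference outside a neighbourhood of $D$ and apply theorem 5.3.1.

For small $\zeta'$, we obtain $\Phi'$ within $\zeta$ of $\Phi$, with $\Phi'(D)\subset\operatorname{int}D$. The part $\mathcal A$ of the graph over $\bigcap_j\Phi'^j(D)$ is an attractor of $\Xi^J$.

Put $\hat\iota=\Xi^{J-k}\iota$, so that $\hat\iota\pi=\Xi^J$ and $\pi\hat\iota=\Pi^J$. Since $\Xi^J$ embeds the graph over $D$, so does $\pi$. Thus $\Pi^J$ on $\pi(\mathcal A)$ is conjugate to $\Phi'$ on its attractor. The identities

$$\Pi^{(i+1)J}=\pi\,\Xi^{iJ}\,\hat\iota,\qquad \hat\iota(\pi(\mathcal A))=\mathcal A\tag{5.9}$$

show that $\pi(\mathcal A)$ is asymptotically stable for $\Pi^J$.

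The sets $\Pi^j(\pi(\mathcal A))$, $0\le j<J$, are disjoint, because their return times lie in disjoint intervals. The orbits through $\pi(\mathcal A)$ therefore form an attractor of the latent flow, orbit equivalent to the required suspension and close to the loop. Lemma 5.1.1 transfers it to both models. ■

**Proof of proposition 1.1:** For small $\zeta$, structural stability makes the attractor of $\Phi'$ hyperbolic and conjugate to that of $\Phi$. The derivative of $\Xi^J$ contracts the quotient by the tangent space of the graph. By (5.9), the derivatives of the iterates of $\Pi^J$ contract exponentially the quotient by the tangent space of the embedded graph. In the v-model, the quotient by the latent subspace contracts at rate 1.

Adding uniformly contracting quotient directions preserves hyperbolicity, so the attractor of the v-model is hyperbolic. It persists, up to orbit equivalence, for all nearby matrices. Lemma 5.1.1, with $B=I$, gives the statement for the u-model. ■

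**Proof of theorem 1.2:** Apply lemma 5.3.1 with $\eta=1$ and $\zeta'<\zeta$, and put $s=(r_0,\dots,r_{1-k})$. By items 1 to 3, the return times of $\pi(s,0)$ satisfy the recurrence. For $w$ near $\pi(s,0)$, the first $k$ return times change only slightly. The later ones are generated by $\Xi$ from $\iota(w)$, whose $s$-coordinates record those first $k$ times. Hence the recurrence holds for all such $w$. Flowing this neighbourhood backwards for a short time gives an open set of latent states. ■

### 5.4. Proof of theorem 2.1, proposition 3.1 and theorem 3.1

By lemma 5.1.1, it is enough to treat the v-model.

**Theorem 5.4.1** (Douady & Oesterlé, 1980): *If some time-$t$ map of a smooth flow uniformly contracts $j$-dimensional volumes on a compact invariant set, then the Hausdorff dimension of that set, and hence its topological dimension, is less than $j$.*

**Proof of theorem 2.1:** (a) Put $j=\lceil\gamma\rceil+1$. We may assume $j\le N+q$. At the saddle $v_*$ of the network $W\oplus0_q$, one eigenvalue is $\gamma$ and the others have real part at most $-1$. Since $\gamma-(j-1)<0$, there is an inner product in which $j$-volumes at $v_*$ have instantaneous growth rate at most $-c<0$.

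Along the loop, the rate is at most $-c+C|v(t)-v_*|$, and the second term is integrable over $\mathbb R$. Hence a sufficiently long time-$t$ map contracts $j$-volumes at every point of the closed loop. By continuity, the same holds for nearby points and matrices. Theorem 5.4.1 applies.

(b) Use theorem 1.1 with a target that has a repelling fixed point in $\operatorname{int}D$. For small $\zeta$, so does $\Phi'$, and $\bigcap_j\Phi'^j(D)$ contains a neighbourhood of that point. Its suspension has dimension $k+1=\lceil\gamma\rceil$. ■

**Proof of proposition 3.1:** If $n=1$, then $f$ is analytic and nonzero outside a bounded interval. Its chain recurrent set is its finite set of zeros.

In general, the chain recurrent set of the network $W\oplus0_q$ is the image of that of the latent system. Under small perturbations, it stays in prescribed disjoint neighbourhoods of these finitely many orbits (Conley, 1978). The $\alpha$-limit set of a bounded complete orbit is connected and chain recurrent. Such an orbit therefore remains in one of the neighbourhoods for all sufficiently negative times.

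Each of the unperturbed orbits has at least $N+q-n$ contracting directions. It thus has a parameter-dependent local center-unstable manifold of dimension at most $n$, which contains every backward orbit staying nearby. Every compact invariant set is then covered by countably many $C^1$ images of manifolds of dimension at most $n$. Its Hausdorff dimension, and hence its topological dimension, is at most $n$. ■

**Proof of theorem 3.1:** (a) The Jacobian is $-I+W\,DF(v)$. Its trace on any $j$-dimensional subspace is at most $-j+\|\sigma'\|_\infty\|W\|_*$. Apply theorem 5.4.1 with the least integer $j$ that makes this negative. If $j>N$, there is nothing to prove.

(b) Consider the planar family $f_\mu$ given by

$$x_1'=x_2,\qquad x_2'=x_1-x_1^2+c_0(x_1-\mu)x_2,\qquad \tfrac12\le\mu\le1.$$

For $c_0=0$ it has the loop $x_1=\frac32\operatorname{sech}^2(t/2)$. The Melnikov integral

$$\int(x_1-\mu)x_2^2\,dt=\tfrac{36}{35}-\tfrac65\mu$$

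has opposite signs at the two endpoints. For a small fixed $c_0>0$, the splitting of the separatrices therefore changes sign. Every sufficiently $C^1$-close family has a loop for some $\mu$. Its saddle has negative trace, close to $-c_0\mu$, so that $\lambda>\gamma$.

The family is affine in $\mu$. By lemma 5.1.3, we can approximate it on a ball by $(A_0+\mu A_1)F(Bx)$, with $B$ injective. The matrix $W=\rho B(A_0+\mu A_1)$ has latent field

$$\rho\big[(A_0+\mu A_1)F(Bx)-x/\rho\big].$$

For every large $\rho$, some $\mu$ gives a loop with $\lambda>\gamma\ge c_1\rho$, while $\|W\|_*\le C\rho$. The rank is at most two, and the loop excludes a smaller rank. Take $\rho=K/C$. The last assertion follows as in theorem 2.1(b), whose proof did not use that $\gamma$ is non-integer. ■

### 5.5. Proof of theorem 3.2

We use the following standard properties of geometric Lorenz attractors.

**Theorem 5.5.1** (Guckenheimer & Williams, 1979; Araújo & Pacifico, 2010): *There are a nonempty $C^2$-open set $\mathcal U$ of vector fields on a ball of $\mathbb R^3$, and a transverse square $\Sigma$ with coordinates $(x_1,x_2)$, such that every $f\in\mathcal U$ has an attractor with these properties.*

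1. *It contains a hyperbolic saddle with one unstable eigenvalue, together with its unstable manifold. Each of its forward orbits either converges to the saddle or crosses $\Sigma$ infinitely often. It does not meet $\partial\Sigma$.*
2. *It has a dominated splitting $E^s\oplus E^{cu}$. The plane $E^{cu}$ contains $f$, and areas in it expand exponentially. The splitting is continuous in the point and in $f$, and the constants are locally uniform.*
3. *On $\Sigma$, the line $E^{cu}\cap T\Sigma$ is uniformly transverse to the lines $x_1=\mathrm{const}$.*

Loops are known to be dense among such fields. We need to create one with a single weak neuron.

**Lemma 5.5.1:** *For every smooth $f\in\mathcal U$ and every $\varepsilon>0$, there is an $\varepsilon$-weak field $P$ such that $f+pP$ has a saddle loop for arbitrarily small values of $|p|$.*

**Proof:** If $f$ has a loop, take $p=0$. Otherwise, let $\Gamma_p(t)$ be an unstable separatrix of $f_p=f+pP$, parametrized smoothly in $p$. The bivector

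$$\Omega_p(t)=f_p(\Gamma_p(t))\wedge\partial_p\Gamma_p(t)$$

solves the second exterior power of the variational equation, with the bounded forcing term $f_p\wedge P$.

Let $\mathcal J_p(t)\ge ce^{ct}$ be the area expansion of $E^{cu}$ along $\Gamma_p([0,t])$, and let $e_p(t)$ be the transported unit bivector of $E^{cu}$. Write $[\,\cdot\,]$ for the coordinate along $e_p(t)$ in the decomposition $\bigwedge^2E^{cu}\oplus(E^s\wedge E^{cu})$. By domination, the second summand grows exponentially more slowly than the first. Variation of constants gives, uniformly for small $p$,

$$\frac{\Omega_p(t)}{\mathcal J_p(t)}-\mathcal I_p(P)\,e_p(t)\longrightarrow0\qquad(t\to\infty),\tag{5.10}$$

where

$$\mathcal I_p(P)=[\Omega_p(0)]+\int_0^\infty\frac{[(f_p\wedge P)(\Gamma_p(t))]}{\mathcal J_p(t)}\,dt$$

is continuous in $p$.

The functional $\mathcal I_0$ is integration of $P$ against a finite vector measure. Its first term is carried by the closure of $\Gamma_0((-\infty,0])$, since $\partial_p\Gamma_p$ is a bounded solution of the forced variational equation on that half-line. Its second term is carried by the disjoint set $\Gamma_0((0,\infty))$. That term is a nonzero measure, because $\Gamma_0$ is injective and $0\ne f\in E^{cu}$. Hence $\mathcal I_0\ne0$, and lemma 5.1.3 provides an $\varepsilon$-weak field with $\mathcal I_0(P)\ne0$.

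Suppose there were no loop for $|p|\le p_1$. Shrink $p_1$ so that $\mathcal I_p(P)$ is bounded away from zero on this interval. By item 1, the $j$-th crossing $c_j(p)\in\Sigma$ of the separatrix is defined and $C^1$ on the whole interval. Its time $t_j(p)$ tends uniformly to infinity, and

$$f_p(c_j(p))\wedge c_j'(p)=\Omega_p(t_j(p)).$$

By (5.10), $|c_j'(p)|\to\infty$ uniformly, and the direction of $c_j'(p)$ approaches $E^{cu}\cap T\Sigma$. By item 3, the derivative of the $x_1$-coordinate of $c_j$ tends uniformly to infinity in absolute value. This is impossible for curves defined on a fixed interval and contained in $\Sigma$. ■

**Proof of theorem 3.2:** By lemma 5.1.3, some field $AF(Bx)$ with $B$ injective belongs to $\mathcal U$. For large $\rho$, the latent field of $W=\rho BA$ is $\rho$ times a field of $\mathcal U$. Its saddle has $\lambda>1$, and its unstable rate is a continuous function of $\rho$ tending to infinity. For every large $k$, we can therefore choose $\rho$ with $\gamma=k+\frac12$. The rank is three, since the Lorenz attractor lies in no plane.

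The map $(B,A)\mapsto BA$ is open from full-rank factors onto the matrices of rank three. Hence there is a neighbourhood $\mathcal O$ of $W$ among these matrices in which the latent fields stay in $\rho\,\mathcal U$ and the saddle satisfies, with common constants,

$$k+\tfrac14<\gamma<k+\tfrac34,\qquad \lambda>\lambda_0>1,\qquad\text{all eigenvalues have modulus less than }\nu.$$

For each $W\in\mathcal O$, lemmas 5.5.1 and 5.1.2 give networks arbitrarily close to $W\oplus0_1$ that have a saddle loop satisfying these bounds. Apply theorem 1.1 to them. By (5.4) and lemmas 5.2.1 and 5.2.2, the number of further neurons depends only on the target, on $\zeta$ and on these bounds. It depends neither on $W$ nor on the loop, which completes the proof. ■
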